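# Limits of Regulation-incorporated Network Heterogeneity Analysis with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Ma (2023) model disease heterogeneity by a mixture of conditional Gaussian graphical models. Each group has $p$ genes, $q$ regulators, at most $d$ regulation effects and at most $s$ off-diagonal precision entries. When memberships are almost certain, they obtain the Frobenius error $r_n=\{(d+s+p)\log(pq)/n\}^{1/2}$ and recover the number of groups at any separation much larger than $r_n$. We determine how much of this is possible when the groups overlap. We assume standard Gaussian regulators, no intercepts, bounded spectra, bounded distances between groups, and at most $K$ groups with weights bounded below, where $K$ is fixed. Up to a logarithmic factor in the first term, the minimax error is $r_n^{1/2}+n^{-1/(4K-2)}$. If $d\le\min(p,q)^2$, the smallest separation at which the groups can be counted is, in the same sense, $r_n^{1/2}+n^{-1/(4K-4)}$. In the usual sparse regimes the estimation bounds match up to constants. Thus the exponent of the dimension does not depend on the number of groups. One estimator, which is not computationally efficient, attains both rates.

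## 1. Introduction

Patients with one diagnosis may differ in how their genes interact and in how those genes respond to regulators such as copy number. Mixtures of Gaussian graphical models describe the first kind of difference (Hao et al., 2018; Ren et al., 2022). Li, Zhang and Ma (2023) describe both, giving each group a sparse regulation matrix and a sparse precision matrix.

Their Theorem 1 provides a local maximizer of a fusion-penalized likelihood with the correct number of groups and Frobenius error of order

$$r_n=\sqrt{(d+s+p)\log(pq)/n}.$$

Their Conditions (C4) and (C5) ask that the smallest distance $b$ between groups satisfy $b\gg r_n$. Their Condition (C6) asks in addition that membership probabilities be close to zero or one. It is natural to ask what any method can achieve without (C6).

For mixtures of means, this question is well understood. With $K$ components on the line, the minimax rate is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). In dimension $p$ with known covariance it is $(p/n)^{1/4}+n^{-1/(4K-2)}$ (Doss et al., 2023). Verzelen and Arias-Castro (2017) treat the detection of two sparse means, and Gassiat and Naulet (2026) treat the number of means.

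Less is known when matrices must be estimated. With an unknown common covariance, the rate for the means becomes $(p/n)^{1/(4K)}$ (Bui, 2026), so the dimension and the number of groups can interact. Nguyen et al. (2026) give sharp rates for group-specific covariances in fixed dimension. Anderson et al. (2024) cluster high-dimensional centered Gaussians that are well separated.

In this article we obtain the rates for overlapping groups, with the sparsity constraints and the norm used by Li, Zhang and Ma. We work with Gaussian regulators, no intercepts, and the boundedness conditions of Section 2.2. First, we prove that the error cannot be much smaller than the square root of $r_n$, and that a dimension-free term is also unavoidable. Second, we prove that there is no further obstruction. This is the main part of the work, and to our knowledge it gives the first sharp high-dimensional Frobenius rate for mixtures of networks without separation. Third, we find the separation needed to count the groups.

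Section 2 gives the model, the estimator and the theorems. Section 3 discusses their scope. All proofs are in the Appendix.

## 2. Methods

We observe $n$ independent copies of $X=(y,x)\in\mathbb R^p\times\mathbb R^q$, where

$$x\sim N(0,I_q),\qquad y\mid x\sim\sum_{k=1}^{K_0}\pi_k\,N(\Gamma_kx,\Theta_k^{-1}).$$

Write $\Upsilon_k=\mathrm{vec}(\Gamma_k,\Theta_k)$, and let $G$ denote the collection of weights and distinct parameters. Its separation is $b(G)=\min_{k\ne l}\|\Upsilon_k-\Upsilon_l\|_2$, with $b(G)=\infty$ if $K_0=1$. Since $K_0$ is unknown, we use the Hausdorff loss

$$\ell(G,G')=\max\Big\{\max_k\min_l\|\Upsilon_k-\Upsilon_l'\|_2,\ \max_l\min_k\|\Upsilon_k-\Upsilon_l'\|_2\Big\}.$$

In group $k$, the vector $X$ is centered Gaussian with covariance

$$\Sigma_k=\begin{pmatrix}\Theta_k^{-1}+\Gamma_k\Gamma_k^T&\Gamma_k\\ \Gamma_k^T&I_q\end{pmatrix}.\tag{1}$$

Given a reference matrix $\Sigma_0$ of this form, we call $A_k=\Sigma_k-\Sigma_0$ the *atoms* of $G$ and define

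$$m_j(G;u)=\sum_k\pi_k(u^TA_ku)^j,\qquad j=1,\dots,2K-1.$$

**Rationale.** For mixtures of means, Doss et al. (2023) estimate the span of the means and then project the data onto it. Neither step carries over directly to matrices.

The form $m_2$ does not determine the span of the atoms, a difficulty discussed by Anderson et al. (2024). For example,

$$(u_1v_1+u_2v_2)^2+(u_1v_2-u_2v_1)^2=(u_1v_1-u_2v_2)^2+(u_1v_2+u_2v_1)^2,$$

although the regulation matrices on the two sides span orthogonal planes. We show that the ambiguity is confined to a space of bounded dimension together with a bounded number of unknown vectors. Sparsity leaves only about $\sqrt{s+p}$ free coordinates in these vectors, so a second look at the data can locate them.

Projection fails because a difference spread over many edges almost disappears in every low-dimensional projection of $X$. We instead average polynomials in the moments over a random direction whose covariance has bounded Frobenius norm. Its trace may be large, but the averages can still be estimated without bias and with dimension-free variance.

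### 2.1 Construction of the estimator

Start from a fine finite net of the parameter class and split the sample into four parts. Each part removes the candidates that disagree with it.

1. Compare overall covariance matrices, and choose $\Sigma_0$ from a survivor.
2. Compare the forms $m_1,\dots,m_{2K-1}$.
3. Compare these forms more accurately on a smaller family of subspaces. All surviving atoms are then close to one matrix space $\mathcal W$ of bounded dimension.
4. Compare averages of polynomials in the moments along a random direction built from $\mathcal W$.

The estimate $\hat G$ is a survivor with the fewest groups, and $\hat K_0$ is its number of groups. Appendix A.4 specifies each round.

### 2.2 Theoretical properties

Fix $K\ge2$, $M\ge2$ and $0<\underline\pi\le4^{1-K}$. Let $p,q\ge1$, $0\le d\le pq$ and $0\le s\le p^2$. The class $\mathcal G$ is defined by the following conditions, where $\|\cdot\|$ is the spectral norm.

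- **(A1)** $K_0\le K$, and $\pi_k\ge\underline\pi$ for every $k$.
- **(A2)** The eigenvalues of each $\Theta_k$ lie in $[1/M,M]$, and $\|\Gamma_k\|\le M$.
- **(A3)** Each $\Gamma_k$ has at most $d$ nonzero entries, and each $\Theta_k$ has at most $s$ nonzero off-diagonal entries.
- **(A4)** $\|\Upsilon_k-\Upsilon_l\|_2\le M$ for all $k,l$.

Condition (A4) describes the overlapping regime and corresponds to the bounded means in Doss et al. (2023). It does not bound the Frobenius norm of the structure shared by the groups. There is no condition on degrees, minimal signals or minimal separation. With the convention $0\log(1/0)=0$, put

$$D_*=p+d\log\frac{epq}{d}+s\log\frac{ep^2}{s},\qquad D=(d+s+p)\log(npq).$$

**Theorem 1.** *Suppose that $D_*\le n$. There is $c=c(K)>0$ with the following properties.*

1. *For every estimator $\hat G$ there is $G\in\mathcal G$ such that, with probability at least $1/3$,*
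$$\ell(\hat G,G)\ge c\big\{(D_*/n)^{1/4}+n^{-1/(4K-2)}\big\}.$$
2. *Suppose also that $d\le\min(p,q)^2$. For every estimator $\hat K_0$ there is $G\in\mathcal G$ such that $P(\hat K_0\ne K_0)\ge1/3$ and*
$$b(G)\ge c\big[\{(d+s+p)/n\}^{1/4}+n^{-1/(4K-4)}\big].$$

**Theorem 2.** *For every $\alpha\in(0,1)$ there is $C=C(K,M,\underline\pi,\alpha)$ such that the following holds when $n\ge CD$. There is an estimator, depending on $\mathcal G$ and $\alpha$, for which both statements below hold with probability at least $1-\alpha$ under every $G\in\mathcal G$.*

1. $\ell(\hat G,G)\le C\{(D/n)^{1/4}+n^{-1/(4K-2)}\}$.
2. *$\hat K_0\le K_0$, with equality if $b(G)\ge C\{(D/n)^{1/4}+n^{-1/(4K-4)}\}$.*

The two theorems differ by at most a factor $\log^{1/4}(npq)$, and only in the first term. If $\hat K_0=K_0$ and $b(G)$ exceeds twice the bound in part 1, the groups can be matched one to one. The same rate then holds for the summed Frobenius loss of Li, Zhang and Ma.

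**Corollary.** *Suppose that $n\ge CD$ and $D_*\ge\gamma(d+s+p)\log(pq)$ for a fixed $\gamma>0$. At any fixed error probability $\alpha<1/3$, the minimax error over $\mathcal G$ is of exact order*
$$r_n^{1/2}+n^{-1/(4K-2)}.$$

The condition on $D_*$ holds, for example, when $p=q$ and $p\le d+s\le p^{2-\gamma'}$ for a fixed $\gamma'>0$. For three groups the minimax error is then $r_n^{1/2}+n^{-1/10}$. Counting them requires separation $r_n^{1/2}+n^{-1/8}$, up to the logarithmic factor. These results do not contradict Li, Zhang and Ma. They show that without a condition such as (C6), $b\gg r_n$ is not enough for any estimator.

## 3. Discussion

With overlapping groups, the number of parameters and the number of groups contribute separate terms to the error. The first has exponent $1/4$ for every $K$, and the second does not involve the dimension.

The lower bounds apply to every larger class. The upper bounds use Gaussian regulators, zero intercepts and (A1)–(A4). Zero intercepts matter, because with group-specific means the joint Wasserstein rate is already $n^{-1/(8K-4)}$ in fixed dimension (Nguyen et al., 2026). Our estimator uses the parameters of the class and searches an exponentially large set. We do not address efficient computation, growing $K$, or the exact logarithmic factor for counting groups.

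## Appendix

### A.1 Notation and standard facts

Constants in $\lesssim$, $\asymp$, $O(\cdot)$ and the word "bounded" depend only on $K,M,\underline\pi,\alpha$. Under (A2), the map (1) is bi-Lipschitz in Frobenius norm. We write $P_Z$ for the orthogonal projection onto $Z$, and $\mathrm{tail}_R(A)$ for the Frobenius distance from $A$ to the matrices of rank at most $R$. A matrix $B$ is *supported on* $Z$ if $B=P_ZBP_Z$.

For a form $\Phi$ of degree $j$, $\|\Phi\|_F$ is the Frobenius norm of its symmetric coefficient tensor. This norm is submultiplicative. If $z$ is a standard complex Gaussian vector, then $E|\Phi(z)|^2=j!\|\Phi\|_F^2$. For bounded $j$ we have $E\|\nabla^2\Phi(z)\|_F^2\lesssim\|\Phi\|_F^2$, and the value, gradient and Hessian of $\Phi$ at a unit vector have Frobenius norm $O(\|\Phi\|_F)$.

We use four standard facts.

**(F1)** For a polynomial $f$ of degree at most $L$ in independent standard normal variables, $\|f\|_{L^r}\le C_{L,r}\|f\|_{L^1}$ (Janson, 1997), and $P(|f|<\eta\|f\|_{L^1})\le C_L\eta^{1/L}$ (Carbery and Wright, 2001). Hence, for boundedly many polynomials of bounded degree, there is a point at which each has modulus comparable to its $L^1$ norm. The constants depend only on their number and degree.

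**(F2)** A compact subset of an $r$-dimensional space contains at most $r$ elements of which every other element is a linear combination with coefficients in $[-1,1]$. This follows from Cramer's rule for a basis of maximal volume. We call these elements a *spanner* (Awerbuch and Kleinberg, 2008).

**(F3)** A triangular matrix of bounded size, with unit diagonal and bounded entries, has a bounded inverse.

**(F4)** Given $J$ statistics of bounded variance and $\log(2J)\le cn$, medians of means estimate all their expectations within $C\sqrt{\log(2J)/n}$, with probability at least $1-\alpha/5$ (see Lugosi and Mendelson, 2019).

Let $h_j(X;u)$ be $2^jj!$ times the coefficient of $\theta^{2j}$ in $\exp(\theta u^TX-\theta^2u^T\Sigma_0u/2)$. For $X\sim N(0,\Sigma_k)$, the Gaussian moment generating function gives $Eh_j(X;u)=(u^TA_ku)^j$ and

$$Eh_j(X;u)h_j(X;u')=\sum_{i\le j}c_{ij}(u^TA_ku)^i(u'^TA_ku')^i(u^T\Sigma_ku')^{2j-2i},\tag{2}$$

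with numerical constants $c_{ij}$. If the atoms have bounded Frobenius norm, then $\langle\psi,h_j(X;\cdot)\rangle$ has bounded variance for every unit form $\psi$. Indeed, each term of its second moment contracts $\psi$ with copies of $A_k$ and then applies a tensor power of $\Sigma_k$.

Two mixtures $G,G'$ are **$\tau$-close** if $\Phi_j=m_j(G;\cdot)-m_j(G';\cdot)$ satisfies $\|\Phi_j\|_F\le\tau$ for all $j\le2K-1$. We always take $0<\tau\le1$. When comparing them, we pool their atoms and use signed weights $\omega_k$, positive for $G$ and negative for $G'$. With $a_k=u^TA_ku$ and $f(a)=a^{j-1}$,

$$\begin{aligned}\nabla\Phi_j(u)&=2j\sum_k\omega_kf(a_k)A_ku,\\ \nabla^2\Phi_j(u)&=2j\sum_k\omega_k\{f(a_k)A_k+2f'(a_k)A_kuu^TA_k\}.\end{aligned}\tag{3}$$

Sums weighted by $\pi_k$ run over $G$ only.

### A.2 Proof of Theorem 1

We use the chi-square and Fano methods (Tsybakov, 2009, Chapter 2). Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. For symmetric $A,A'$ of spectral norm less than one,

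$$\int\phi_{I+A}\,\phi_{I+A'}/\phi_I=\det(I-AA')^{-1/2}.\tag{4}$$

*STEP 1: the dimension-free terms.* This is the usual moment-matching argument. Take $\Gamma=0$ and $\Theta^{-1}=I+ah\,e_1e_1^T$ for $a=0,\dots,N$. Form one mixture from the even values of $a$ and another from the odd values, with weights $2^{1-N}\binom Na$.

The difference of the two densities is a constant times an $N$th finite difference of the map $t\mapsto\phi_{I+te_1e_1^T}$. Near zero this map is smooth into $L^2(1/\phi_I)$. The even mixture dominates $2^{1-N}\phi_I$, so the chi-square divergence is $O(h^{2N})$. For $h=cn^{-1/(2N)}$, every test therefore errs with probability at least $1/3$ under one of the mixtures.

If $N=2K-1$, both mixtures have $K$ groups and their distance is of order $h$. If $N=2K-2$, they have $K$ and $K-1$ groups, with separation at least of order $h$.

*STEP 2: one group against two.* Consider the equal mixture of the covariances $I\pm\rho J$, where $J$ acts on $N$ coordinates and is one of the following random matrices.

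- $J$ is a diagonal matrix of independent uniform signs on the $p$ genes.
- $J=\left(\begin{smallmatrix}0&O\\O^T&0\end{smallmatrix}\right)$ acts on $2k$ genes, where $O$ is Haar orthogonal and $k=\lfloor\sqrt s/2\rfloor$.
- The same block matrix acts on $k$ genes and $k$ regulators, with $k=\lfloor\sqrt d\rfloor\le\min(p,q)$.

Cases with $k=0$ are dominated by the first case. Since $J^2=I$ on these coordinates, the first two cases have precision $(I\mp\rho J)/(1-\rho^2)$ there. The third has $\Gamma=\pm\rho O$ and diagonal $\Theta$. All three belong to $\mathcal G$ when $\rho^2N$ is small. Their separation, and their distance from the single group $N(0,I)$, are of order $\rho\sqrt N$.

For an independent copy $J'$, put $t_j=\mathrm{tr}\{(JJ')^j\}$, so that $|t_j|\le N$. By (4), the inner product of the two likelihood ratios against $\phi_I$ is

$$\exp\Big(\sum_{j\text{ even}}\frac{\rho^{2j}t_j}{2j}\Big)\cosh\Big(\sum_{j\text{ odd}}\frac{\rho^{2j}t_j}{2j}\Big)\le\exp\{C\rho^4(1+t_1^2+|t_2|)\}.$$

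In the diagonal case, $t_2=p$ and $t_1/\sqrt p$ is sub-Gaussian. We take $n\rho^4=c/p$.

In the Haar cases, $t_1$ and $t_2$ have bounded second moments (Diaconis and Shahshahani, 1994). They are $O(\sqrt k)$-Lipschitz functions of the Haar matrix $O^TO'$. On each component of the orthogonal group, an $L$-Lipschitz function has sub-Gaussian fluctuations of scale $O(L/\sqrt k)$ (Meckes, 2019, Chapter 5). Hence $t_1$ and $t_2$ are uniformly sub-Gaussian, and we take $n\rho^4=c$.

In every case, the expected $n$th power of the inner product tends to one uniformly as $c\to0$. This gives the terms $(p/n)^{1/4}$, $(s/n)^{1/4}$ and $(d/n)^{1/4}$ of part 2, and the term $(p/n)^{1/4}$ of part 1.

*STEP 3: the logarithms in part 1.* For $\|B\|_F=1$, use two equally weighted groups with $(\Gamma,\Theta)=(\pm\epsilon B,I)$ or $(0,I\pm\epsilon B)$. Relative to $I$, the atoms satisfy $\|A_\pm\|_F\lesssim\epsilon$ and $\|A_++A_-\|_F\lesssim\epsilon^2$. By (4), the chi-square divergence from $\phi_I$ is

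$$\tfrac18\|A_++A_-\|_F^2+O(\epsilon^4)=O(\epsilon^4).$$

Let $E=d\log(epq/d)$ in the first case and $E=s\log(ep^2/s)$ in the second. We may assume that $E$ exceeds a large multiple of $p$, since otherwise STEP 2 suffices. The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) supplies $e^{cE}$ admissible matrices $B$ with nonnegative entries and mutual distances bounded below. The mixtures are at mutual distance $\gtrsim\epsilon$. Fano's inequality with $\epsilon^4=c'E/n$ completes the proof. ∎

### A.3 Four auxiliary results

The first result describes the ambiguity left by the moments. Its starting point, the Hessian of $m_2$, is also used by Anderson et al. (2024).

**Result 1.** *Consider mixtures of at most $K$ symmetric matrices of bounded Frobenius norm, in any dimension, with weights at least $\underline\pi$. Fix such a mixture $G'$, let $U$ be the span of its atoms, and put $R=16K^2+4K$. There is a subspace $V$, depending only on $G'$, with $\dim V\le KR$ and the following property. If $G$ is $\tau$-close to $G'$ and $A$ is an atom of $G$, then*

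*(a) $\|P_{V^\perp}(A-\tilde A)P_{V^\perp}\|_F\lesssim\sqrt\tau$ for some $\tilde A\in U$;*

*(b) $\mathrm{dist}(At,V+Ut)\lesssim\tau^{K/(4K-4)}$ for every unit vector $t$.*

*Proof. STEP 1: the choice of $V$.* For $\eta>0$, take a spanner of $\{B\in U:\mathrm{tail}_R(B)+\eta\|B\|_F\le1\}$. Let $V_\eta$ be spanned by the $R$ leading singular vectors of each of its elements. By (F2) and homogeneity,

$$\|BP_{V_\eta^\perp}\|_F\le K\{\mathrm{tail}_R(B)+\eta\|B\|_F\},\qquad B\in U.$$

Let $V$ be a subsequential limit as $\eta\to0$. If $Z'$ has codimension at most $R/2$, then $B-P_{Z'}BP_{Z'}$ has rank at most $R$. Hence

$$\|BP_{V^\perp}\|_F\le K\|P_{Z'}BP_{Z'}\|_F,\qquad B\in U.\tag{5}$$

*STEP 2: the unsymmetrized second moment.* Put $\mathcal N(B)=\sum_k\omega_k\langle B,A_k\rangle A_k$. We claim that some subspace $Z$ of codimension at most $8K^2$ satisfies

$$\|P_Z\mathcal N(B)P_Z\|_F\lesssim\tau\|B\|_F\quad\text{for all }B.\tag{6}$$

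Let $B_1,\dots,B_r$ be an orthonormal basis of the span of the pooled atoms, so $r\le2K$. Let $z_1,\dots,z_r$ be independent standard complex Gaussian vectors. The matrix $Y=(z_i^TB_lz_i)_{il}$ satisfies $E|\det Y|^2=2^rr!$. By (F1), there is a realization for which $Y^{-1}$ is bounded and $\|\nabla^2\Phi_2(z_i)\|_F\lesssim\tau$ for all $i$.

Let $Z$ be the orthogonal complement of the real and imaginary parts of all $A_kz_i$. By (3), $\|P_Z\mathcal N(z_iz_i^T)P_Z\|_F\lesssim\tau$. Since $\mathcal N(z_iz_i^T)=\sum_lY_{il}\mathcal N(B_l)$, inverting $Y$ proves (6).

*STEP 3: proof of (a).* Let $w\perp V$ be a unit vector, and let $Z'\subset Z$ have codimension at most $R/2$ in the whole space. By (5), the functional $P_{Z'}BP_{Z'}\mapsto w^TBw$, for $B\in U$, is well defined and has norm at most $K$. It is therefore represented by a symmetric matrix $B_w$ supported on $Z'$, with $\|B_w\|_F\le K$.

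The numbers $c_k=\langle ww^T-B_w,A_k\rangle$ vanish for the atoms of $G'$. Thus (6) gives

$$\sum_k\pi_kc_k^2=\Phi_2(w)-2\langle B_w,\mathcal N(ww^T)\rangle+\langle B_w,\mathcal N(B_w)\rangle\lesssim\tau.\tag{7}$$

Choose $\tilde A\in U$ by least squares, so that $B=P_Z(A-\tilde A)P_Z$ is orthogonal to $U$. Then $\langle B,A\rangle=\|B\|_F^2$, and

$$\underline\pi\|B\|_F^4\le\langle B,\mathcal N(B)\rangle\lesssim\tau\|B\|_F^2.$$

Hence $\|B\|_F\lesssim\sqrt\tau$. If $A=A_k$, then for every unit $w\perp V$,

$$w^T(A-\tilde A)w=c_k+\langle B_w,B\rangle=O(\sqrt\tau).$$

The matrix in (a) therefore has spectral norm $O(\sqrt\tau)$. Its $\mathrm{tail}_R$ is at most $\mathrm{tail}_R(A-\tilde A)\le\|B\|_F$. This proves (a).

*STEP 4: proof of (b).* Let $w\perp V+Ut$ be a unit vector. Apply STEP 3 with $Z'=Z\cap\{A_kt:k\}^\perp$. Put $a_k=t^TA_kt$ and $\lambda_k=t^TA_kw$. Both $\lambda_k$ and $c_k$ vanish on $G'$.

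Evaluate (3) at $t$. Pair the gradient with $w$ and the Hessian with $ww^T-B_w$. For every polynomial $f$ of degree less than $K$ with bounded complex coefficients, this gives

$$\sum_k\pi_k\lambda_kf(a_k)=O(\tau),\qquad\sum_k\pi_k\{2\lambda_k^2f'(a_k)+c_kf(a_k)\}=O(\tau).\tag{8}$$

Relabel so that $\epsilon=|\lambda_1|=\max_k|\lambda_k|$. We may assume $\epsilon\ge\sqrt\tau$. By (7), $|c_k|\lesssim\sqrt\tau$, so the choice $f(a)=a$ gives $\epsilon^2\lesssim\sqrt\tau$. Put $\eta=c\epsilon^2/\sqrt\tau\le1$, with $c$ small, and note that $\epsilon\lesssim\eta$.

Choose a circle in $\mathbb C$, centered at $a_1$, with radius in $[\eta/2,\eta]$ and distance $\gtrsim\eta$ from every $a_k$. Define

$$S(\zeta)=\sum_k\pi_k\Big\{\frac{2\lambda_k^2}{(\zeta-a_k)^2}+\frac{c_k}{\zeta-a_k}\Big\}.$$

The residues of $(\zeta-a_1)S(\zeta)$ inside the circle sum to at least $2\underline\pi\epsilon^2-C\eta\sqrt\tau\ge\underline\pi\epsilon^2$. So $|S(\zeta)|\gtrsim\epsilon^2/\eta^2$ at some point $\zeta$ of the circle.

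Let $P(a)=\prod_k(a-a_k)$, the product being over $G$. The first part of (8), with $f=P/(a-a_k)$, gives $|\lambda_kP'(a_k)|\lesssim\tau$. The second part, with $f(a)=\{P(\zeta)-P(a)\}/(\zeta-a)$, gives

$$|P(\zeta)S(\zeta)|\lesssim\tau+\sum_k\frac{\lambda_k^2|P'(a_k)|}{|\zeta-a_k|}\lesssim\tau(1+\epsilon/\eta)\lesssim\tau.$$

Since $|P(\zeta)|\gtrsim\eta^K$, we obtain $\epsilon^2\eta^{K-2}\lesssim\tau$. Equivalently, $\epsilon^{2K-2}\lesssim\tau^{K/2}$. ∎

The next result uses sparsity. Sparsity holds for the precision matrices, whereas the moments involve covariances. We pass between the two by differentiating the densities at a suitable point.

**Result 2.** *Let $G,G'\in\mathcal G$ be $\tau$-close, with atoms of bounded Frobenius norm. Let $\Gamma_0$ be the regulation block of $\Sigma_0$. There is a set $H$ of $O(\sqrt{s+p})$ genes such that, for every group $(\Gamma,\Theta)$ of $G$ and all unit vectors $t\in\mathbb R^p$ and $v\in\mathbb R^q$,*

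$$\mathrm{dist}\big(\Theta t,\ \mathrm{span}_l\{\Theta_l't\}+\mathbb R^H\big)\lesssim\sqrt\tau,\qquad \mathrm{dist}\big(\Gamma v,\ \mathrm{span}_l\{\Gamma_0v,\Gamma_l'v\}\big)\lesssim\sqrt\tau.$$

*The analogue of the second bound holds for $\Gamma^Tt$.*

*Proof.* The part of $\Phi_2(u,v)$ of degree two in $v$ is $4\sum_k\omega_k\{u^T(\Gamma_k-\Gamma_0)v\}^2$. It is $O(\tau)$ at unit vectors. If $u$ is orthogonal to the indicated span, its negative terms vanish. This proves the bound for $\Gamma$, and the transposed case is identical. It remains to treat $\Theta$.

*STEP 1: sparse matrices of almost bounded rank.* Suppose that a symmetric matrix $S$ has at most $s'\ge1$ nonzero entries, and that $\|S-L\|_F\le\epsilon$ for a symmetric $L$ of rank at most $r$. We claim that some set $H$ satisfies

$$|H|\le r\lceil\sqrt{2s'}\rceil,\qquad\|S_{H^cH^c}\|_F\le(r+1)\epsilon.\tag{9}$$

Choose $\lceil\sqrt{2s'}\rceil$ disjoint index sets $H_a$ successively, each indexing a spanner of the rows of $L$ not yet chosen. Empty sets are allowed. Let $H$ be their union. For $i,j\notin H$, expanding first the row and then the column gives

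$$|L_{ij}|\le r\|L_{H_aH_b}\|_F\quad\text{for all }a,b.$$

The matrix $S$ vanishes on at least $s'$ of these blocks. One of them therefore has $\|L_{H_aH_b}\|_F\le\epsilon/\sqrt{s'}$. Summing over the nonzero entries of $S_{H^cH^c}$ proves (9).

*STEP 2: derivatives of the densities.* Let index $1$ in the pooled list belong to $G'$, and put $g=\sum_k\omega_k\phi_{\Sigma_k}/\phi_{\Sigma_1}$. We claim that every linear subspace of codimension at most $4K$ contains a point $X_0$ with

$$\phi_{\Sigma_k}(X_0)/\phi_{\Sigma_1}(X_0)\asymp1\ \text{ for all }k,\qquad\|\nabla^4g(X_0)\|_F\lesssim\tau.\tag{10}$$

Take $\Sigma_*=\Sigma_1+\sum_k|\Sigma_k-\Sigma_1|$ as the reference, where $|\cdot|$ is the matrix absolute value. For this step only, change coordinates so that $\Sigma_*=I$. The coordinate change and its inverse are bounded. By the binomial formula and submultiplicativity, the forms $\Phi_j$ still have norm $O(\tau)$. The new atoms satisfy $\|A_k\|_F\lesssim1$ and $-(1-c)I\preceq A_k\preceq0$.

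Put $L_k=\phi_{I+A_k}/\phi_I$ and $f=\sum_k\omega_kL_k$. Let $f_N$ be the Hermite component of $f$ of degree $N$. The Hermite generating function of $L_k$ is $\exp(z^TA_kz/2)$. With $a_k=z^TA_kz$ and $z$ standard complex Gaussian, it follows that

$$\sum_N\theta^N\|f_N\|_{L^2(\phi_I)}^2=E\Big|\sum_k\omega_ke^{\theta a_k/2}\Big|^2.$$

Apply Newton interpolation at the at most $2K$ points $a_k$, and bound the divided differences by the Hermite–Genocchi formula. For $1\le\theta\le2$,

$$\Big|\sum_k\omega_ke^{\theta a_k/2}\Big|\lesssim(1+\max_k|a_k|)^{2K}\max_{j<2K}|\Phi_j(z)|\,\max_k|e^{\theta a_k/2}|.$$

For a fixed $\theta>1$ close to one, $E|e^{\theta^2a_k}|=\det(I-\theta^4A_k^2)^{-1/2}\lesssim1$. Hölder's inequality and (F1) therefore give $\|f_N\|_{L^2}\lesssim\tau\theta^{-N/2}$.

Now let $X_0$ be standard Gaussian on the prescribed subspace. Differentiating $i$ times multiplies the $L^2$ norm of $f_N$ by at most $N^{i/2}$. Restricting to the subspace multiplies it by at most $(N+1)^{2K}$. To see the latter, expand in the omitted coordinates and use Cauchy–Schwarz, noting that normalized Hermite polynomials are at most one in modulus at zero. The Hermite series converges in every Gaussian Sobolev space, so it can be differentiated and restricted term by term. Hence

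$$E\|\nabla^if(X_0)\|_F^2\lesssim\tau^2,\qquad i\le4.$$

With $D_k=(I+A_k)^{-1}-I$,

$$-2\log L_k(X_0)=\log\det(I+A_k)+X_0^TD_kX_0.$$

This has bounded variance. It also has bounded mean, because the codimension is bounded and $|\log\det(I+A_k)+\mathrm{tr}D_k|\lesssim\|A_k\|_F^2$. Finally, $E\|D_1X_0\|_2^2\lesssim1$. Markov's inequality gives one point at which all these bounds hold. At that point, the derivatives of $1/L_1$ up to order four have bounded Frobenius norm. Leibniz's rule for $g=f/L_1$ proves (10).

*STEP 3: conclusion.* Return to the original coordinates, and put $\Delta_k=\Theta_k-\Theta_1$. For a large constant $C$, let

$$\mathcal T=\{S\in\mathrm{span}_k\{\Delta_k\}:\|S\|_F\le C,\ \mathrm{tail}_{4K}(S)\le C\tau\}.$$

Its members have at most $2Ks+p$ nonzero entries. Apply (9) to each element of a spanner of $\mathcal T$, and take the union of the resulting sets. This gives one set $H$, of size $O(\sqrt{s+p})$, with $\|S_{H^cH^c}\|_F\lesssim\tau$ throughout $\mathcal T$.

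Let $w$ be a unit vector orthogonal to $\mathbb R^H$ and to all $\Theta_l't$. Let $v_k$ be the gene part of $(\Sigma_k^{-1}-\Sigma_1^{-1})X_0$. Choose $X_0$ by (10), subject to the linear constraints $v_k^Tt=v_k^Tw=0$. For a gene direction $u$,

$$g\{X_0+(u,0)\}=\sum_k\tilde\omega_k\exp(-v_k^Tu-u^T\Delta_ku/2),\qquad\tilde\omega_k/\omega_k\asymp1.$$

Differentiate twice along $t$ and take the Hessian at $u=0$. With $a_k=t^T\Delta_kt$ and $S=\sum_k\tilde\omega_ka_k\Delta_k$, we get

$$\Big\|S+\sum_k\tilde\omega_k\big(2\Delta_ktt^T\Delta_k-a_kv_kv_k^T\big)\Big\|_F\lesssim\tau.$$

The added matrix has rank at most $4K$. So $S\in\mathcal T$, and $|w^TSw|\lesssim\tau$. Evaluating the last display at $w$ now gives $\sum_k\tilde\omega_k(w^T\Delta_kt)^2=O(\tau)$. The terms from $G'$ vanish, and the remaining weights are bounded below. Therefore $|w^T\Theta t|\lesssim\sqrt\tau$. ∎

We next construct the random direction. Let $\mathcal W$ be a space of symmetric matrices with orthonormal basis $B_1,\dots,B_r$, where $r$ is bounded. Let $\Pi_1,\dots,\Pi_{2r}$ be the positive and negative parts of these matrices, all positive semidefinite. Put

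$$\xi=\sum_i\theta_i\Pi_i^{1/2}g_i,\qquad\beta(\xi)=(\xi^TB_i\xi)_{i\le r},$$

where the scalars $\theta_i$ and vectors $g_i$ are independent and standard normal. For symmetric $A$ and an independent copy $\xi'$,

$$\|P_{\mathcal W}A\|_F\le\|\xi^TA\xi\|_{L^2}\lesssim\|A\|_F,\qquad\|\xi^TA\xi'\|_{L^2}\lesssim\|A\|.\tag{11}$$

The upper bounds follow by conditioning on $\theta$ and using $\|\Pi_i\|_F\le1$. The lower bound follows because the conditional mean $\sum_i\theta_i^2\langle\Pi_i,A\rangle$ has variance $2\sum_i\langle\Pi_i,A\rangle^2\ge\sum_i\langle B_i,A\rangle^2$.

For a polynomial $\Psi(m,\beta)$ of degree at most $L=2K^2$, with $m\in\mathbb R^{2K-1}$, and for $\delta>0$, define

$$[\Psi]^2=\sum_\gamma\delta^{2|\gamma|}|\partial_m^\gamma\Psi|^2,\qquad\mathcal Q_G(\Psi)=E_\xi[\Psi]^2\{m(G;\xi),\beta(\xi)\}.$$

Thus $\mathcal Q_G$ is a quadratic form on a space of bounded dimension. By equivalence of norms on polynomials, for every fixed $c>0$,

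$$[\Psi](m,\beta)\asymp\sup_{\|e\|_2\le c\delta}|\Psi(m+e,\beta)|.\tag{12}$$

**Result 3.** *Suppose that $G\in\mathcal G$ has atoms of bounded Frobenius norm. Let $\delta=C_1n^{-1/2}\le1$, with $C_1$ a sufficiently large constant. From order $n$ observations one can compute a quadratic form $\hat{\mathcal Q}$ such that $\mathcal Q_G/2\le\hat{\mathcal Q}\le2\mathcal Q_G$ with probability at least $1-\alpha/5$.*

*Proof.* Split the observations into $2L$ parts, and let $\hat m_j^{(i)}(u)$ be the average of $h_j(X;u)$ over part $i$. For real $\Psi,\Psi'$, put

$$\Xi=\sum_\gamma\delta^{2|\gamma|}\,\partial_m^\gamma\Psi\,\partial_m^\gamma\Psi'.$$

In each monomial of $\Xi$, replace the factors $m_j$ by estimates from distinct parts, and average over all such assignments. Then integrate over $\xi$. This defines a bilinear form $\hat{\mathcal Q}(\Psi,\Psi')$, unbiased for $\mathcal Q_G(\Psi,\Psi')$.

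This substitution is the symmetric multi-affine polarization of $\Xi$, so it commutes with translations of $m$. Expanding at $m(G;\xi)$ writes the error as a bounded linear combination of terms

$$E_\xi\Big[\partial_m^\gamma\Xi\{m(G;\xi),\beta(\xi)\}\prod_{i=1}^{|\gamma|}e_i(\xi)\Big],\qquad|\gamma|\ge1.$$

Here the $e_i$ are centered moment errors from distinct parts. The variance of such a term is

$$E_{\xi,\xi'}\Big[\partial_m^\gamma\Xi(\xi)\,\partial_m^\gamma\Xi(\xi')\prod_i\mathrm{Cov}\{e_i(\xi),e_i(\xi')\}\Big].$$

By (2), (11) and (F1), the product of covariances has $L^2$ norm $O(n^{-|\gamma|})$. Cauchy–Schwarz therefore bounds the variance by $Cn^{-|\gamma|}\|\partial_m^\gamma\Xi\|_{L^2}^2$.

Leibniz's rule gives $|\partial_m^\gamma\Xi|\lesssim\delta^{-|\gamma|}[\Psi][\Psi']$. Applying (F1) again, we obtain

$$\mathrm{Var}\,\hat{\mathcal Q}(\Psi,\Psi')\lesssim C_1^{-2}\mathcal Q_G(\Psi)\mathcal Q_G(\Psi'),$$

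with a constant independent of $C_1$. Apply Chebyshev's inequality to each entry in a basis that diagonalizes $\mathcal Q_G$. Entries involving a null direction have zero error almost surely. A large $C_1$ proves the claim. ∎

The same inequalities hold for complex $\Psi$, by adding real and imaginary parts.

The last result shows that these orders of magnitude suffice to locate atoms on the line. The use of Hankel determinants for mixtures goes back to Lindsay (1989). For a measure $\nu$, write $[\Psi](\nu)$ for the value of $[\Psi]$ at its first $2K-1$ moments.

**Result 4.** *For $0<r,\delta\le1$ there is a bounded list of polynomials in the moments, of degree at most $K$ and depending only on $K,r,\delta$, with the following property. Let $\nu,\nu'$ be probability measures on a bounded interval, with at most $K$ atoms and weights at least $\underline\pi$. Suppose that $[\Psi](\nu)\asymp[\Psi](\nu')$ for every listed $\Psi$.*

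*(a) If $\nu$ has no atom in $(-r,r)$ and $\nu'$ has an atom in $[-\sigma,\sigma]$, then $r\lesssim\sigma+\delta^{1/(2K-1)}$.*

*(b) If the atoms of $\nu$ are $r$-separated and $\nu'$ has fewer atoms, then $r\lesssim\delta^{1/(2K-2)}$.*

*Proof.* With $m_0=1$, put $\mathsf H=(m_{j+l})_{0\le j,l<K}$ and $\mathsf H_1=(m_{j+l+1})_{0\le j,l<K}$. Let $\mathsf H_\delta=\mathsf H+\delta I$ and $v(a)=(1,a,\dots,a^{K-1})^T$. The list consists of:

- the determinant, and the trace of the adjugate, of each leading block of $\mathsf H_\delta$;
- $v(a)^*\mathrm{adj}(\mathsf H_\delta)v(a)$ for $a=0$ and $a=\mathrm ir$;
- $P_a=\det(a\mathsf H-\mathsf H_1)$ for $a=0$ and $a=\mathrm ir$.

A moment perturbation of size $c\delta$ changes $\mathsf H_\delta$ by at most a factor two in the positive definite order. By (12), the polynomials in the first two items satisfy $[\Psi]\asymp\Psi$. Taking ratios, the smallest eigenvalue of each leading block of $\mathsf H_\delta$ is comparable under $\nu$ and $\nu'$. So is

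$$\kappa(a)=v(a)^*\mathsf H_\delta^{-1}v(a),\qquad a=0,\ \mathrm ir.$$

For (b), let $\nu$ have $k$ atoms. By Lagrange interpolation, the leading $k\times k$ block of its $\mathsf H$ has smallest eigenvalue $\gtrsim r^{2k-2}$. The same block is singular under $\nu'$. Hence $r^{2K-2}\lesssim\delta$.

For (a), split atoms so that both measures have exactly $K$, with repetitions allowed. Suppose that $\sigma\le\eta r$ and $\delta\le\eta^2r^{2K-1}$. We obtain a contradiction when $\eta$ is a sufficiently small constant. Let $\lambda$ be the smallest eigenvalue of $\mathsf H$ under $\nu$.

*Case 1: $\lambda\ge\delta/(\eta r)$.* The same lower bound holds, up to a constant, under $\nu'$. For either measure, write $\mathsf H=YY^T$ with $Y=(\sqrt{\pi_k}a_k^j)_{jk}$. Then

$$Y^{-1}(a\mathsf H-\mathsf H_1)Y^{-T}=\mathrm{diag}(a-a_k).$$

A moment perturbation of size $\delta$ changes the left side, with $Y$ held fixed, by $O(\eta r)$. By (12) and Hadamard's inequality,

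$$\det\mathsf H\prod_k|a-a_k|\le[P_a]\lesssim\det\mathsf H\prod_k(|a-a_k|+\eta r).$$

Thus $[P_0]/[P_{\mathrm ir}]\gtrsim1$ under $\nu$, whereas this ratio is $O(\eta)$ under $\nu'$. This is a contradiction.

*Case 2: $\lambda<\delta/(\eta r)$.* For either measure, order the atoms greedily. Put $f_k(a)=\prod_{l\le k}(a-a_l)$, and let $a_{k+1}$ maximize $|f_k|$ over the remaining atoms. Call the maximum $\ell_k$.

By (F3), a polynomial $f=\sum_{k<K}\gamma_kf_k$ has mean square comparable to $\sum_k|\gamma_k|^2\ell_k^2$. Its squared coefficient norm is comparable to $\sum_k|\gamma_k|^2$. Consequently,

$$\kappa(a)\asymp\sum_{k<K}\frac{|f_k(a)|^2}{\ell_k^2+\delta},\qquad\lambda_{\min}(\mathsf H_\delta)\asymp\min_{k<K}(\ell_k^2+\delta).$$

Under $\nu$, we have $|f_k(\mathrm ir)|\asymp|f_k(0)|\ge r^{K-1}$ and $\lambda+\delta\le2\eta r^{2K-2}$. Hence

$$\kappa_\nu(\mathrm ir)\asymp\kappa_\nu(0)\gtrsim1/\eta.$$

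Under $\nu'$, an atom $a_*\in[-\sigma,\sigma]$ satisfies $|f_k(a_*)|\le\ell_k$. Since $f_k$ has real roots, its derivative on $[-\sigma,\sigma]$ is $O(|f_k(\mathrm ir)|/r)$. Thus $|f_k(0)|\le\ell_k+C\eta|f_k(\mathrm ir)|$, and

$$\kappa_{\nu'}(0)\lesssim1+\eta^2\kappa_{\nu'}(\mathrm ir).$$

Comparability now gives $\kappa_\nu(0)\lesssim1+\eta^2\kappa_\nu(0)$, which contradicts $\kappa_\nu(0)\gtrsim1/\eta$. ∎

### A.4 Proof of Theorem 2

For each $K_0\le K$, take a maximal $n^{-2}$-separated subset of the models in $\mathcal G$ with $K_0$ groups. Use the Euclidean metric on the list of weights and parameters. Counting supports and entries shows that the union of these nets has at most $e^{CD}$ members.

Replacing the truth by a nearest net point changes the law of the sample by $O(1/n)$ in total variation. It changes the loss and separation by $O(n^{-2})$, and preserves $K_0$. We may therefore assume that the truth belongs to the net.

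To *screen* with a family of statistics means to apply (F4) to a fresh quarter of the sample, and keep the candidates whose expectations lie within the stated error. With probability at least $1-\alpha/5$ the truth survives. Any two survivors agree within twice that error. We work on the event that the truth survives every round. If a round leaves no candidates, the estimator returns an arbitrary net point.

*STEP 1: the reference matrix.* Screen with $X^TBX$, where $B$ ranges over the Frobenius-normalized differences between the overall covariances of two candidates. The variances are bounded by (A2) and (A4). Let $\Sigma_0$ be a group covariance of one survivor. By (A4), the atoms of all survivors then have bounded Frobenius norm.

*STEP 2: the moment forms.* Screen with $\langle\psi,h_j(X;\cdot)\rangle$, where $\psi$ ranges over the normalized differences of $m_j$ between two candidates. Any two survivors are $\tau_1$-close, with $\tau_1=C\sqrt{D/n}$. The assumption on $n$ makes $\tau_1$ as small as needed. Fix a survivor $G'$, and take $U$ and $V$ from Result 1.

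We claim that for each fixed unit vector $t$, the vectors $At$, over all atoms of all survivors, have a $C\sqrt{\tau_1}$-net $\mathcal S_t$ with

$$\log|\mathcal S_t|\lesssim\sqrt{s+p}\,\log^2n.\tag{13}$$

For a given vector $u$, Result 2 places each of $\Theta u$, $\Gamma u$ and $\Gamma^Tu$ near one of at most $p^{C\sqrt{s+p}}$ subspaces of dimension $O(\sqrt{s+p})$. These subspaces depend only on $u$, $\Sigma_0$ and $G'$. Since $p\le n$, one such product can be specified within $C\sqrt{\tau_1}\|u\|_2$ by $O(\sqrt{s+p}\log n)$ bits.

To specify $\Theta^{-1}u$ for bounded $u$, start from $v=0$ and iterate

$$v\ \leftarrow\ v+(u-\Theta v)/M,$$

replacing each product $\Theta v$ by its approximation. The exact iteration contracts by a factor at most $1-M^{-2}$. Since $\tau_1$ is small, the approximate iterates stay bounded and have error $O(\sqrt{\tau_1})$ after $O(\log n)$ steps. By (1), two further products with $\Gamma^T$ and $\Gamma$ determine $At$. This proves (13).

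*STEP 3: a space of bounded dimension.* Put

$$\varrho=(D/n)^{1/4}+n^{-1/(4K-4)}.$$

We construct a subspace $V_1\supset V$ of bounded dimension such that

$$\mathrm{dist}(At,V_1)\lesssim\varrho\tag{14}$$

for every surviving atom $A$ and every $t$ in a fixed orthonormal basis of $V$. If $K=2$, Result 1(b) already gives this with $V_1=V+UV$.

Let $K\ge3$, and put $N=KR+K$. For each basis vector $t$ and all $v_0,\dots,v_N\in\mathcal S_t$, consider $T=\mathrm{span}(t,v_0,\dots,v_N)$. Screen with the coefficients of $h_j(X;\cdot)$ restricted to each such $T$, in an orthonormal basis. By (13), any two survivors, compressed to any such $T$, are $\tau_2$-close, where

$$\tau_2^2\lesssim\frac{\sqrt D\log^2n}{n}\le\varrho^2n^{-1/2}\log^2n\lesssim\varrho^{8-8/K}.$$

The last inequality uses $\varrho\ge n^{-1/(4K-4)}$ and

$$\frac12-\frac{6-8/K}{4K-4}=\frac{(K-2)^2}{2K(K-1)}>0.$$

Hence $\tau_2^{K/(4K-4)}\lesssim\varrho$.

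Let $\mathcal S_t'$ consist of the net points assigned to vectors $At$ for atoms that still survive. Take any $v_0,\dots,v_N\in\mathcal S_t'$, and apply Result 1(b) inside the corresponding $T$, with one survivor as the fixed mixture. All surviving vectors $P_TAt$ lie within $C\varrho$ of one subspace of dimension at most $N$. Since $v_i\in T$, the same holds for $v_0,\dots,v_N$. The matrix with these $N+1$ columns therefore has smallest singular value $O(\varrho)$.

Now choose the $v_i$ greedily, each at the largest distance $l_i$ from the span of its predecessors. If $l_N>0$, their Gram–Schmidt factor is $\mathrm{diag}(l_i)$ times a matrix covered by (F3). Its smallest singular value is $\gtrsim l_N$. In all cases, then, $l_N\lesssim\varrho$. So the whole of $\mathcal S_t'$ lies within $C\varrho$ of $\mathrm{span}(v_0,\dots,v_{N-1})$. Adding these spans to $V$, over all basis vectors $t$, proves (14).

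Define

$$\mathcal W=P_{V^\perp}UP_{V^\perp}+\{\text{symmetric matrices supported on }V_1\}.$$

Its dimension is bounded. Write

$$A=P_{V^\perp}AP_{V^\perp}+P_VA+AP_V-P_VAP_V.$$

Result 1(a) and (14) give, for every surviving atom,

$$\|A-P_{\mathcal W}A\|_F\lesssim\varrho.\tag{15}$$

*STEP 4: the final comparison.* Apply Result 3 to $\mathcal W$ and the last quarter of the sample. Keep the candidates $G$ for which $\mathcal Q_G/2\le\hat{\mathcal Q}\le2\mathcal Q_G$. Any two survivors $G_1,G_2$ then have quadratic forms within a factor four of each other.

Suppose that an atom $A'$ of $G_2$ is at Frobenius distance $\rho$ from the set of atoms of $G_1$, where $\rho$ exceeds a large multiple of $\varrho$. Put $W=P_{\mathcal W}A'$. Let $\nu_\xi$ and $\nu_\xi'$ be the images of $G_1$ and $G_2$ under $A\mapsto\xi^T(A-W)\xi$. By (11) and (15),

$$\|\xi^T(A'-W)\xi\|_{L^2}\lesssim\varrho,\qquad\|\xi^T(A-W)\xi\|_{L^2}\ge\rho/2\quad\text{for every atom }A\text{ of }G_1.$$

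Take the list in Result 4 with $r=c\rho\le1$. The number $\xi^TW\xi$ is linear in $\beta(\xi)$. So each listed polynomial, evaluated at the shifted moments, is a polynomial in $(m,\beta)$ of degree at most $L$. It does not otherwise depend on $\xi$.

For sufficiently small $c$, (F1) supplies a single value of $\xi$ with all of the following properties.

- The vector $\beta(\xi)$ and all atoms of $\nu_\xi$ and $\nu_\xi'$ are bounded.
- The measure $\nu_\xi$ has no atom in $(-r,r)$, and $\nu_\xi'$ has an atom of modulus $O(\varrho)$.
- For each listed $\Psi$, the values of $[\Psi]^2$ under $G_1$ and $G_2$ are comparable to their expectations, and hence to each other.

At this $\xi$, shifting the moments is an affine map whose linear part and its inverse are bounded. By (12), the comparisons also hold in the shifted coordinates. Result 4(a) gives

$$\rho\lesssim\varrho+n^{-1/(4K-2)}.$$

The argument is symmetric in $G_1$ and $G_2$. Since $n^{-1/(4K-4)}\le n^{-1/(4K-2)}$ and (1) is bi-Lipschitz, this proves part 1.

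The estimate has the fewest groups among the survivors, so $\hat K_0\le K_0$. Suppose that it has fewer groups than the truth $G$, and that $b(G)$ exceeds a large multiple of $\varrho$. By (11) and (15), each difference of two true atoms satisfies $\|\xi^T(A_k-A_l)\xi\|_{L^2}\gtrsim b(G)$. Choose $\xi$ as above, with $W=0$, so that the true atoms have $cb(G)$-separated images. Result 4(b) gives $b(G)\lesssim n^{-1/(4K-4)}$. This is a contradiction, and part 2 follows. ∎

*Proof of the Corollary.* The lower bound is Theorem 1. If $n\le(pq)^{10}$, then $D/n\lesssim r_n^2$. Otherwise $d+s+p\le3n^{1/5}$, so $(D/n)^{1/4}\lesssim n^{-1/6}\le n^{-1/(4K-2)}$. In both cases Theorem 2 gives the matching upper bound. ∎
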